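# Block Sorting Without Inversion: Universal Entropy Estimation in Any Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cai, Kulkarni, and Verdú estimate the entropy rate of a sequence of length $n$ by sorting its symbols by context and averaging empirical entropies over segments of length $w$. They proved almost-sure convergence for $w=cn^\gamma$, $0<\gamma<1$, by an argument that requires inverting the Burrows–Wheeler transform. We remove this requirement and prove almost-sure convergence for every finite-alphabet stationary ergodic random field on $\mathbb Z^d$. When contexts are read in order of increasing distance, the result covers all segmentations, even data-dependent ones, into $o(n)$ segments of length $o(n)$. For equal segments, the conditions $w\to\infty$ and $w/n\to0$ are then necessary and sufficient. For an arbitrary reading order, $o(n/\log n)$ segments are allowed. For irreducible aperiodic Markov sequences and $w\sim c\sqrt n$, we find the leading term of the error and improve the mean-square bound from $O(\log^2 n/n)$ to $O(1/n)$. For planar fields with finite causal memory, no deterministic transitions, and summable covariances, reading by distance with $w=\lceil\sqrt{n\log n}\rceil$ gives $O(\log n/n)$.**

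***Index Terms*—Block sorting, Burrows–Wheeler transform (BWT), entropy estimation, Markov source, random field, sample converse.**

## I. Introduction

Estimators of the entropy of an unknown source have often been derived from compression algorithms. The match-length estimator of Wyner and Ziv [19] is an early example. For Markov chains of known order, plug-in and related estimators have finite-sample guarantees [8], [10].

Several methods extend to images and other random fields. Lempel and Ziv [12] compress planar data along a space-filling curve. Averaged match lengths estimate the entropy of a field under a Doeblin condition [11], and recurrence rates do so for every finite-alphabet ergodic field [16]. Context models for images condition each pixel on an ordered list of previously scanned pixels [18].

Cai, Kulkarni, and Verdú [4] based an estimator on the BWT [3] and on the analysis of its output in [6]. Their main theorem gives almost-sure convergence for stationary ergodic sequences when the segments have length $cn^\gamma$. For Markov sources they obtained mean-square error $O(\log^2 n/n)$ and suggested that a faster rate should be provable. They also proposed an adaptive segmentation, without a convergence proof. More recently, Garivier [7] derived universal codes and randomness extractors from the BWT, comparing its output with piecewise exchangeable models by counting. These works concern sequences, and to our knowledge the two theorems of [4] have not been improved for that estimator.

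The difficult half of the consistency theorem is to show that sorting does not manufacture order. In [4] this follows from the invertibility of the BWT. Inversion works because the context of time $t+1$ is the context of time $t$ with one symbol prefixed. Planar contexts have no such recursion.

Nor is it enough that the sorting key depend only on the past. Sort the bits $z_t$, $1\le t\le n$, by the numbers $\sum_{s<t}z_s2^{-s}+2^{-t}$. Such a number is below $\sum_{s\le n}z_s2^{-s}+2^{-n-1}$ exactly when $z_t=1$. Every input is therefore sorted into a run of ones followed by a run of zeros, and fair coin tosses appear to have zero entropy. This is the standard obstruction to learning a threshold online (cf. [13]).

We show that this failure cannot occur when all sites read their keys through translates of one template. Two counting arguments, Lemmas 3 and 4, replace inversion. They give the following results.

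- Theorem 1 extends the main theorem of [4] to finite-alphabet stationary ergodic fields in every dimension and to data-dependent segmentations. For templates ordered by distance, it determines exactly which uniform segment lengths are universally consistent.
- Theorem 2 answers the rate question of [4] for the unmodified estimator on irreducible aperiodic Markov sequences.
- Theorem 3 gives a rate for fields with finite causal memory and no deterministic transitions.

Other estimators were already known to be consistent for fields, and to have mean-square error $O(1/n)$ for Markov chains. Our results concern block sorting, which uses no bound on the memory.

Logarithms are natural. The alphabet $\mathcal A$ is ordered and has $K$ letters, $2\le K<\infty$. We write $h(p)$ for the entropy of a distribution, $\|\cdot\|$ for the maximum norm on $\mathbb Z^d$, and $\prec$ for the lexicographic (raster) order on $\mathbb Z^d$. A field $Z$ with law $q$ is observed on $\Lambda=\{1,\dots,m\}^d$, and $n=m^d$. Limits are taken as $m\to\infty$. For a stationary ergodic field,

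$$H=\lim \frac1n H(Z_\Lambda)=H(Z_0\mid Z_v,\ v\prec0), \tag{1}$$

$$H=\lim -\frac1n\ln q(Z_\Lambda)\quad\text{a.s.} \tag{2}$$

Identity (1), which needs only stationarity, is in [5]. Equation (2) is the Shannon–McMillan–Breiman theorem for fields [15]. We also use the pointwise ergodic theorem along the cubes $\Lambda$.

Section II defines the estimator, Section III contains the convergence results, and Section IV gives a consequence for compression.

## II. Algorithm

### A. The Sorting Transform

A *template* is an enumeration $v_1,v_2,\dots$ of the past $\{v:v\prec0\}$. It is *regular* if, for some $\beta\ge1$,

$$\|v_i\|\le\beta\|v_j\|\qquad\text{whenever } i\le j. \tag{3}$$

Listing the past by increasing length in any norm gives a regular template.

Given $z\in\mathcal A^\Lambda$, set $z_s=\$$ outside $\Lambda$, where $\$$ is an extra symbol larger than every letter. The *key* of $t\in\Lambda$ is

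$$\operatorname{key}(t)=(z_{t+v_1},z_{t+v_2},\dots).$$

It is determined by $t$ and the symbols preceding $t$ in raster order. Different sites have different keys, since their keys contain different numbers of letters. Sort the sites lexicographically by key, and let $y_1,\dots,y_n$ be their symbols in that order. We identify each site with its rank when convenient.

For $d=1$ and $v_j=-j$, the string $y$ is the BWT of the reversed input, in the end-marker form described in [4, Sec. II-A], with the marker deleted. In this case each $y$ has at most $n+1$ preimages.

### B. Entropy Estimator

A *segmentation* $\mathcal P$ is a partition of the ranks $1,\dots,n$ into intervals. Let $\hat p_I$ be the empirical distribution of $y$ on the segment $I$. The estimate is

$$\hat H(\mathcal P)=\frac1n\sum_{I\in\mathcal P}|I|\,h(\hat p_I). \tag{4}$$

For $d=1$ and $v_j=-j$, this is the estimator of [4].

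### C. Approaches to Segmentation

Write $|\mathcal P|$ for the number of segments and $W(\mathcal P)$ for their largest length. In *uniform segmentation*, all segments have length $w\le n$ except possibly the last. We then denote (4) by $\hat H_w$.

An *adaptive segmentation* may depend on the data in any way. The rule of [4] makes $O(n/(\ln n)^{1+\mu})$ cuts, where $\mu>0$. If further cuts are added at spacing $\lceil n/\ln n\rceil$, it satisfies the conditions of Theorem 1 for every template.

## III. Performance Analysis

### A. Entropy Estimator for Stationary Ergodic Fields

The upper bound on the estimate comes from the fact that sorting groups equal contexts. For the lower bound, we construct a short description that lets a reader, moving in raster order, identify the segment of each site whose symbol it cannot already deduce. The estimate then becomes a code length, up to the cost of that description.

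*Theorem 1:* Let $Z$ be a finite-alphabet stationary ergodic field on $\mathbb Z^d$, $d\ge1$.

a) Fix a regular template. With probability one, $\hat H(\mathcal P_m)\to H$ simultaneously for all sequences of segmentations satisfying
$$|\mathcal P_m|=o(n),\qquad W(\mathcal P_m)=o(n).$$

b) For an arbitrary template, the same holds with $|\mathcal P_m|=o(n/\ln n)$ in place of $|\mathcal P_m|=o(n)$.

c) Fix a regular template and nonrandom lengths $w=w(m)$. Then $\hat H_w\to H$ a.s. for every stationary ergodic field over $\mathcal A$ if and only if $w\to\infty$ and $w/n\to0$.

We need four lemmas.

*Lemma 1:* Divide the ranks into at most $S$ intervals $J$, and assign a distribution $p_J$ to each. Then every segmentation satisfies

$$n\hat H(\mathcal P)\le\sum_J\sum_{i\in J}\ln\frac1{p_J(y_i)}+(S-1)W(\mathcal P)\ln2 .$$

*Proof:* Suppose that the segment $I$ meets $s_I$ of the intervals, and let $\bar p$ be the unweighted average of their distributions. The empirical distribution maximizes the likelihood, so $|I|h(\hat p_I)\le-\sum_{i\in I}\ln\bar p(y_i)$. For each interval $J$ that meets $I$ we have $\bar p\ge p_J/s_I$. Now sum over $I$, using $\ln s_I\le(s_I-1)\ln2$ and $\sum_I(s_I-1)\le S-1$. □

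Fix an integer $T\ge1$. A *decoder* is a function that receives a site $t$ and the symbols $(z_s)_{s\in\Lambda,\,s\prec t}$, and returns either a letter or a number in $\{1,\dots,T\}$. It *fits* $(z,\mathcal P)$ if, at every site $t$, it returns either $z_t$ or the number of the segment containing $t$.

The next lemma is a form of Barron's sample converse [2], which is also used in [4].

*Lemma 2:* Let $\mathcal D$ be a finite family of decoders, let $q$ be any law on $\mathcal A^\Lambda$, and let $x>0$. With probability at least $1-e^{-x}$,

$$n\hat H(\mathcal P)\ge-\ln q(Z_\Lambda)-\ln|\mathcal D|-\ln\binom{n+KT}{KT}-x \tag{5}$$

for every $\mathcal P$ with at most $T$ segments such that some member of $\mathcal D$ fits $(Z_\Lambda,\mathcal P)$.

*Proof:* There are at most $\binom{n+KT}{KT}$ tables of nonnegative integers with $T$ rows, $K$ columns, and total $n$. A decoder and a table define a probability law $Q$ on $\mathcal A^\Lambda$, site by site in raster order. If the decoder returns a letter, that letter has conditional probability one. If it returns $j$, use the normalized $j$th row, or the uniform distribution if that row is zero.

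If the decoder fits $(z,\mathcal P)$ and the table contains the segment counts, then

$$Q(z)\ge\prod_{I\in\mathcal P}\prod_{i\in I}\hat p_I(y_i)=e^{-n\hat H(\mathcal P)}. \tag{6}$$

For each $Q$, Markov's inequality gives $\Pr[Q(Z_\Lambda)>e^a q(Z_\Lambda)]\le e^{-a}$. A union bound over decoders and tables proves (5). □

It remains to find small families of decoders. We specify a decoder by a description. The *cost* of a part of the description is the logarithm of the number of values it can take, given the preceding parts. On inputs for which its instructions make no sense, a decoder returns a fixed letter.

A description may contain an *exception list* of sites together with their symbols, which overrides the other instructions. A list of at most $E$ sites costs at most $E\ln(Kn+1)$. For $1\le E\le n$, it also costs at most $E\ln(eKn/E)$.

The first construction works for any template. Its idea is that a key prefix shared by many sites forces many symbols of the array to be equal. Describing data through such equalities is reminiscent of macro schemes [17].

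*Lemma 3:* For any template and any integers $T\ge1$ and $2\le b\le n$, there is a family $\mathcal D$ that fits every $(z,\mathcal P)$ with $|\mathcal P|\le T$ and satisfies

$$\ln|\mathcal D|\le C\left(Tb\ln n+\frac nb\right),$$

where $C$ depends only on $K$ and $d$.

*Proof:* Offsets of norm at least $m$ contribute $\$$ to every key. Delete them and renumber the others. The keys are now distinct words of a common length less than $2^dn$.

Call the smallest key in each segment, other than the first segment, a *separator*. Record the number of separators. For each separator $\theta$, let $u$ be its longest prefix shared by at least $b$ keys. This prefix may be empty, and it is proper because the keys are distinct. Let $a$ be the next symbol of $\theta$. Record the length $|u|$, the symbol $a$, and $b$ distinct sites $t_1,\dots,t_b$ whose keys begin with $u$. The total cost is $O(Tb\ln n)$.

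We do not record $u$ itself. For each $j\le|u|$, the points

$$t_1+v_j,\ \dots,\ t_b+v_j$$

are distinct and all carry the symbol $u_j$. Either all lie outside $\Lambda$, in which case $u_j=\$$, or all lie inside. In the second case, join them by edges.

Doing this for every separator produces a graph on $\Lambda$ that is determined by the recorded data. The array $z$ is constant on each component. Every component with more than one vertex has at least $b$ vertices, so there are at most $n/b$ such components. Record their symbols, at cost at most $(n/b)\ln K$. This determines every word $ua$.

By the choice of $u$, fewer than $b$ keys begin with $ua$. Put the corresponding sites, for all separators, on the exception list, at cost $O(Tb\ln n)$. Any other key differs from each word $ua$ in one of that word's positions, so it can be compared with every separator. The decoder computes the key from the past and returns one plus the number of separators below it. □

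Lemma 3 spends order $\ln n$ on each pointer. For regular templates we can avoid paying this amount for each segment. Repeated contexts are handled by copying, as in [20]. The other sites are located among a random sample of keys, as in the construction of $\varepsilon$-nets [9]. The sample is taken in whole tiles, so that its keys overlap and are cheap to describe.

*Lemma 4:* Fix a regular template and $0<\delta<1/16$, and put $T=\lceil\delta n\rceil$. There are families $\mathcal D_m$ that fit every $(z,\mathcal P)$ with $|\mathcal P|\le T$ and satisfy

$$\limsup\frac1n\ln|\mathcal D_m|\le C\sqrt\delta\,\ln\frac1\delta ,$$

where $C$ depends only on $K$.

*Proof:* All $o(\cdot)$ terms below are uniform in $z$ and $\mathcal P$.

For an integer $s\ge1$, let $L(s)$ be the least index such that $v_1,\dots,v_{L(s)}$ include all past offsets of norm at most $s$. By (3), these $L(s)$ offsets have norm at most $\beta s$, and hence $L(s)\le(3\beta s)^d$. Call the first $L(s)$ entries of a key its *$s$-prefix*. Sites with the same $s$-prefix form an interval of ranks.

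*Step 1: Copying.* Call $t$ an *$(s,\rho)$-repeat* if it has the same $s$-prefix as a site $t^-\prec t$ of $\Lambda$ with $\|t^--t\|\le\rho$.

Divide $\Lambda$ into $\lceil m/s\rceil^d$ boxes of side at most $s$. For each box containing a repeat, record its last repeat $t$ in raster order, the displacement $t^--t$, and the symbol $z_t$. If $t'\prec t$ is in the same box, then $t'-t$ is a past offset of norm at most $s$. Equality of the prefixes gives

$$z_{t'}=z_{t'+(t^--t)} .$$

The site on the right lies in $\Lambda$, because its symbol is a letter, and it precedes $t'$. The decoder can therefore return the correct letter at $t$ and at all earlier sites of the box. These include every repeat in the box. The cost is at most

$$\lceil m/s\rceil^d\,\ln\bigl(1+Ks^d(2\rho+1)^d\bigr). \tag{7}$$

Set

$$r=\lceil(\ln n)^{1/(2d)}\rceil,\qquad R=\lceil\ln^2n\rceil,\qquad B=R^2 .$$

Use this construction twice, for $(s,\rho)=(R,m)$ and for $(s,\rho)=(r,B)$. By (7), the costs are $O(n/\ln n)$ and $O(n\ln\ln n/\sqrt{\ln n})$. Both are $o(n)$.

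Call a site *fresh* if it is a repeat of neither kind. Only fresh sites remain to be handled. Divide $\Lambda$ into $\lceil m/B\rceil^d$ boxes of side at most $B$, called *tiles*. The definitions give two facts.

1. Fresh sites have distinct $R$-prefixes, so these prefixes determine their sorted order.
2. Fresh sites with the same $r$-prefix lie in different tiles.

*Step 2: Choosing landmarks.* Cut the ranks at every segment boundary and at every change of $r$-prefix. The number of possible $r$-prefixes is at most $(K+1)^{(3\beta r)^d}=e^{O(\sqrt{\ln n})}$. We therefore obtain at most $T+o(n)$ intervals, which we call *cells*.

Keeping $z$ and $\mathcal P$ fixed, select each tile independently with probability $\varepsilon=\sqrt\delta$. A *landmark* is a fresh site in a selected tile. Call a fresh site *missed* if its cell has no landmark of equal or smaller rank.

By fact 2, the fresh sites of any one cell are landmarks independently, each with probability $\varepsilon$. The expected number missed in that cell is thus at most $\sum_{i\ge1}(1-\varepsilon)^i\le1/\varepsilon$. Applying Markov's inequality twice, we find a selection with

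$$\#\{\text{selected tiles}\}\le3\varepsilon\lceil m/B\rceil^d,\qquad \#\{\text{missed sites}\}\le(3\sqrt\delta+o(1))n .$$

Fix such a selection.

*Step 3: Describing the landmarks.* Record the following.

- The set of selected tiles, at cost $o(n)$.
- The symbols at all sites within distance $\beta R$ of those tiles, and one bit for each site in the tiles stating whether it is fresh. There are at most $3\varepsilon\lceil m/B\rceil^d(B+2\beta R)^d=(3\sqrt\delta+o(1))n$ such sites, each costing at most $\ln(2K)$.
- The number of landmarks in each segment, at cost at most $\ln\binom{n+T}{T}$.
- The missed sites, as an exception list, at cost at most $\bigl(3\sqrt\delta\ln\frac{eK}{3\sqrt\delta}+o(1)\bigr)n$.

The first two items determine the landmarks and their $R$-prefixes. By fact 1 the decoder can sort the landmarks, and the third item then gives the segment of each.

At a site not handled by copying or by the exception list, the decoder computes the $R$-prefix from the past. It finds the last landmark, in sorted order, whose $R$-prefix is no larger, and returns that landmark's segment number. The site is fresh and not missed, so this landmark lies in its cell and the answer is correct.

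Finally, $\ln\binom{n+T}{T}\le T\ln(e(1+n/T))$. Adding the costs proves the lemma. □

*Proof of Theorem 1:* We begin with the upper bound, which holds for every template. Fix $k$. Grouping sites by the first $k$ entries of their keys divides the ranks into at most $(K+1)^k$ intervals. If those entries are all letters, assign to the interval the corresponding conditional law of $Z_0$ given $Z_{v_1},\dots,Z_{v_k}$. Otherwise assign the uniform law. Only $O(m^{d-1})$ sites are of the second kind. Lemma 1 and the ergodic theorem show that, almost surely,

$$\limsup\hat H(\mathcal P_m)\le H(Z_0\mid Z_{v_1},\dots,Z_{v_k})$$

whenever $W(\mathcal P_m)=o(n)$. The exceptional event does not depend on the segmentations. As $k\to\infty$, the right side decreases to $H$, by (1) and martingale convergence.

For the lower bound in a), fix a rational $\delta\in(0,1/16)$. Apply Lemma 2 to the family in Lemma 4, with $x=2\ln n$. By the Borel–Cantelli lemma and (2), almost surely,

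$$\liminf_{m\to\infty}\ \min_{|\mathcal P|\le\delta n}\hat H(\mathcal P)\ \ge\ H-C'\sqrt\delta\ln\frac1\delta ,$$

where $C'$ does not depend on $\delta$. Letting $\delta\downarrow0$ proves a).

For b), use Lemma 3 instead, with $T=\lceil\delta n/\ln n\rceil$ and $b=\lceil\delta^{-1/2}\rceil$. Then $\limsup n^{-1}\ln|\mathcal D|=O(\sqrt\delta)$, and the same argument applies.

Sufficiency in c) follows from a). We prove necessity with two binary examples.

Suppose first that $w\le w_0$ along a subsequence. Take independent bits with probability $\alpha<1/(ew_0)$ of a one. A segment containing $j$ ones contributes at most $j\ln(ew_0)$ to $n\hat H_w$. Along the subsequence, almost surely,

$$\limsup\hat H_w\le\alpha\ln(ew_0)<\alpha\ln(1/\alpha)<H .$$

Suppose next that $w\ge\eta n$ along a subsequence, where $\eta>0$. Choose $k$ with $2^{-k}\le\eta/8$. There is a binary array, periodic in every coordinate, in which each pattern on $\{0,v_1,\dots,v_k\}$ has frequency within $4^{-k-1}$ of $2^{-k-1}$. Indeed, fair bits on a large torus have this property with high probability. A uniformly random translate of the array is stationary and ergodic, with $H=0$.

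Apart from $o(n)$ boundary sites, its sorted output consists of $2^k$ intervals. Each has length at most $(2^{-k}+4^{-k}/2+o(1))n$, and in each the counts of zeros and ones differ by at most $(4^{-k}/2+o(1))n$. In any initial part of the output, the counts therefore differ by at most $(2^{1-k}+o(1))n$. Along the subsequence this is eventually at most $w/2$. Both symbols then have frequency at least $1/4$ in the first segment, so $\hat H_w\ge\eta\,h(\tfrac14,\tfrac34)>H$. □

We do not know whether the factor $\ln n$ in b) can be removed for every template.

### B. Entropy Estimator for Finite Memory Sources

First let $d=1$ and $v_j=-j$. Consider a stationary Markov source of order $k\ge1$ whose chain of contexts, restricted to those of positive probability, is irreducible and aperiodic. Zero transition probabilities are allowed.

Number these contexts $1,\dots,\nu$ in sorted order. Let $\pi_j$ be the probability of context $j$, and let $p_j$ be its next-symbol distribution. Let $M_j$ count the times $k<t\le n$ whose context has number at most $j$. Put

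$$\ell_n=-\ln q(Z_1^n),\qquad \kappa_j=\frac{|\operatorname{supp}p_j|-1}{2},\qquad \kappa=\sum_j\pi_j\kappa_j .$$

For $j<\nu$, let $\Psi_j$ be the continuous function of period one given on $[0,1]$ by

$$\Psi_j(u)=h\bigl(up_j+(1-u)p_{j+1}\bigr)-u\,h(p_j)-(1-u)\,h(p_{j+1}).$$

*Theorem 2:* For such a source, if $w/\sqrt n\to c\in(0,\infty)$, then

$$\sqrt n\,(\hat H_w-H)=\frac{\ell_n-nH}{\sqrt n}-\frac\kappa c+c\sum_{j<\nu}\Psi_j\!\left(\frac{M_j}{w}\right)+e_n,\qquad E[e_n^2]\to0. \tag{8}$$

In particular, $E[(\hat H_w-H)^2]=O(1/n)$.

The three terms in (8) come from the fluctuation of the self-information, the small-sample bias of the segments [14], and the segments that straddle two contexts.

*Proof:* We compare the sorted output with a product law, sharpening the piecewise memoryless viewpoint of [6] for our purpose (see also [7]).

There are at most $S=(K+1)^k$ possible key prefixes of length $k$. Each determines a conditional law for the next symbol, also when the prefix contains $\$$. Choose this law arbitrarily for prefixes of probability zero. The numbers of occurrences of the prefixes determine the prefix at every rank. Call this assignment the *layout* $\sigma$. There are at most $(n+1)^S$ layouts.

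Let $Q_\sigma$ be the law under which the ranks carry independent symbols with the assigned distributions. An input $z$ with layout $\sigma$ and output $y$ satisfies $q(z)=Q_\sigma(y)$. Since $y$ has at most $n+1$ preimages, any sets $A_\sigma\subseteq\mathcal A^n$ satisfy

$$\Pr[Y\in A_{\sigma(Z)}]\le(n+1)^{S+1}\max_\sigma Q_\sigma(A_\sigma). \tag{9}$$

Cut each segment wherever the prefix changes. For a resulting cell $F$, let $p_F$ be its assigned law and $\hat p_F$ its empirical law. Put $\Delta_F=|F|\,D(\hat p_F\|p_F)$, where $D$ is relative entropy. Since $\ell_n=\sum_F(|F|h(\hat p_F)+\Delta_F)$, we have

$$n\hat H_w=\ell_n-\sum_F\Delta_F+\Gamma,\qquad \Gamma=\sum_I\Bigl(|I|h(\hat p_I)-\sum_{F\subseteq I}|F|h(\hat p_F)\Bigr). \tag{10}$$

Under $Q_\sigma$, the $O(\sqrt n)$ variables $\Delta_F$ are independent and nonnegative. The Appendix shows that $E_\sigma e^{\Delta_F/2}\le3^{K-1}$. Bernstein's inequality for subexponential variables and Markov's inequality give, uniformly in $\sigma$,

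$$Q_\sigma\Bigl[\Bigl|\sum_F(\Delta_F-E_\sigma\Delta_F)\Bigr|>n^{1/3}\Bigr]\le2e^{-c'n^{1/6}},\qquad Q_\sigma\bigl[\max_F\Delta_F>\ln^2n\bigr]\le n3^{K-1}e^{-(\ln^2n)/2},$$

for some $c'>0$. By (9), both events have probability $o(n^{-2})$ under the source.

For a cell of length $w$ in context $j$, the variable $2\Delta_F$ converges in law under $Q_\sigma$ to a chi-square variable with $2\kappa_j$ degrees of freedom. The exponential moment bound gives $E_\sigma\Delta_F\to\kappa_j$. If context $j$ occurs $N_j$ times, there are $N_j/w+O(1)$ such cells. The remaining cells are bounded in number and have bounded means. Moreover, $N_j/n\to\pi_j$ in probability, and $0\le\sum_F\Delta_F\le\ell_n=O(n)$ almost surely. Hence

$$\frac1{\sqrt n}\sum_F\Delta_F\to\frac\kappa c\quad\text{in mean square.} \tag{11}$$

At most $S-1$ segments contribute to $\Gamma$, so $0\le\Gamma/w\le S\ln K$. With probability tending to one, every $N_j$ exceeds $2w$ and every $\Delta_F$ is at most $\ln^2n$. On this event, a segment meets at most two of the $\nu$ context intervals, and Pinsker's inequality gives

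$$\frac{|F|}{w}\,\|\hat p_F-p_F\|_1\le\sqrt{2/w}\,\ln n\to0 .$$

The function $x\mapsto\|x\|_1h(x/\|x\|_1)$, set to zero at the origin, is uniformly continuous on $\{x\ge0:\|x\|_1\le1\}$. We may therefore replace each $\hat p_F$ by $p_F$ in the contributing segments, and ignore the $k$ initial sites, while changing $\Gamma/w$ by $o(1)$.

The boundary between contexts $j$ and $j+1$ is at rank $M_j+O(1)$ and does not lie in the last segment. Its contribution to $\Gamma/w$ is thus $\Psi_j(M_j/w)+o(1)$. This includes the case of a boundary near the end of a segment, since $\Psi_j(0)=\Psi_j(1)=0$. Consequently,

$$\frac\Gamma w-\sum_{j<\nu}\Psi_j(M_j/w)\to0$$

in probability, and by boundedness also in mean square. Together with (10) and (11), this proves (8).

Finally, $E[(\ell_n-nH)^2]=O(n)$ for such Markov sources [4, eq. (28)], and the functions $\Psi_j$ are bounded. □

The order $1/n$ cannot be improved in general. For a memoryless source $p$ with full support, all $\Psi_j$ vanish, and (8) gives

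$$nE[(\hat H_w-H)^2]\to\operatorname{Var}\bigl(\ln p(Z_1)\bigr)+\frac{(K-1)^2}{4c^2}.$$

We now return to arbitrary $d$. A stationary field has *finite causal memory* if, for some $k$, the conditional law of $Z_0$ given its entire past depends only on $Z_{v_1},\dots,Z_{v_k}$. For such a field, put

$$\xi_t=-\ln q(Z_t\mid Z_{t+v_1},\dots,Z_{t+v_k}).$$

These variables are nonnegative and almost surely bounded, and $E\xi_t=H$ by (1).

*Theorem 3:* Fix a regular template and a stationary field with finite causal memory whose transition probabilities are all at most some $\lambda<1$. Then, uniformly in $1\le w\le n$,

$$E\Bigl[\Bigl(\hat H_w-\frac1n\sum_{t\in\Lambda}\xi_t\Bigr)^2\Bigr]^{1/2}=O\!\left(\frac wn+\frac{\ln n}{w}+\Bigl(\frac{\ln n}{n}\Bigr)^{1/d}\right). \tag{12}$$

In particular, if $d=2$, $\sum_t|\operatorname{Cov}(\xi_0,\xi_t)|<\infty$, and $w=\lceil\sqrt{n\ln n}\rceil$, then $E[(\hat H_w-H)^2]=O(\ln n/n)$.

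*Proof:* Applying Lemma 1 as in the proof of Theorem 1 gives

$$n\hat H_w\le\sum_{t\in\Lambda}\xi_t+O(w+m^{d-1}). \tag{13}$$

For the other direction, let $L=\max\{k,\lceil4\ln n/\ln(1/\lambda)\rceil\}$. Call $t\in\Lambda$ *inner* if $t+v_j\in\Lambda$ for all $j\le L$. There are at least $s^d$ past offsets of norm at most $s$, so (3) implies $\|v_j\|\le\beta\lceil j^{1/d}\rceil$. The number $n_0$ of sites that are not inner is therefore $O(n(\ln n/n)^{1/d})$.

Take inner sites $t'\prec t$, and examine the $L$ sites $t+v_j$ in raster order. The past of $t+v_j$ determines $Z_{t'+v_j}$ and all earlier comparisons. Given that past, the equality $Z_{t+v_j}=Z_{t'+v_j}$ has probability at most $\lambda$. The two keys thus agree in their first $L$ entries with probability at most $\lambda^L\le n^{-4}$. With probability at least $1-n^{-2}$, the inner sites all have distinct prefixes of length $L$.

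On this event, the following description gives a fitting decoder. Record the symbols at the sites that are not inner. For each of the $T=\lceil n/w\rceil$ segments, record the smallest length-$L$ prefix among its inner sites, or a blank if it has none. The decoder locates each inner site by comparison with these prefixes. The cost is $O(n_0+T\ln n)$.

The chain rule in raster order and finite causal memory give

$$-\ln q(Z_\Lambda)\ge\sum_{t\text{ inner}}\xi_t=\sum_{t\in\Lambda}\xi_t-O(n_0).$$

Lemma 2 with $x=2\ln n$ now shows that, with probability at least $1-2n^{-2}$,

$$n\hat H_w\ge\sum_{t\in\Lambda}\xi_t-O(n_0+T\ln n).$$

On the complementary event, the difference in (12) is bounded by a constant. Together with (13), this proves (12). Under the covariance assumption, $\operatorname{Var}(\sum_{t\in\Lambda}\xi_t)=O(n)$, which gives the last statement. □

We do not claim that the remaining logarithm in the planar bound is necessary.

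## IV. Connections to Data Compression

The argument also gives a coding theorem for individual arrays.

*Corollary 1:* For every template, every $n=m^d\ge4$, and every integer $1\le T\le n/\ln n$, there is a prefix code on $\mathcal A^\Lambda$ whose length in nats, on every input, is at most

$$\min_{|\mathcal P|\le T}n\hat H(\mathcal P)+C\sqrt{nT\ln n},$$

where $C$ depends only on $K$ and $d$.

*Proof:* Use Lemma 3 with $b=1+\lceil\sqrt{n/(T\ln n)}\rceil$. Average uniformly the laws $Q$ constructed in Lemma 2, and take a Shannon code for the average. By (6), its length exceeds $n\hat H(\mathcal P)$ by at most

$$\ln|\mathcal D|+\ln\binom{n+KT}{KT}+\ln2=O\bigl(\sqrt{nT\ln n}\bigr). \qquad□$$

This code competes with every model that divides the keys into at most $T$ lexicographic intervals and assigns one distribution to each. In particular, it competes with models that single out at most $(T-1)/2$ key prefixes and use a default distribution elsewhere. The redundancy bound does not depend on the lengths of those prefixes. We make no claim that the code is computationally efficient.

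## Appendix

We prove that $N$ independent samples from a distribution $p$ on $K$ letters satisfy

$$E\,e^{ND(\hat p\|p)/2}\le3^{K-1}.$$

A sharper bound is known [1], but this one suffices.

For $K=2$, the Chernoff bounds for the two binomial tails give $\Pr[ND(\hat p\|p)\ge x]\le2e^{-x}$. The variable $ND(\hat p\|p)$ is therefore stochastically dominated by $\ln2$ plus a standard exponential variable. The required expectation is at most $2\sqrt2<3$.

For general $K$, discard letters of probability zero and reveal the letter counts one at a time. Each count is conditionally binomial, with the samples not yet accounted for as its trials. The chain rule writes $ND(\hat p\|p)$ as a sum of at most $K-1$ corresponding binomial terms. Applying the binary bound conditionally to each term completes the proof.
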